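\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cT{\mathcal{T}}
\def\cO{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[]{Universality and Uncomputability of UDAG Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the factorization property of UDAGs, the graphs that unify directed acyclic and undirected graphs by forbidding only directed cycles, admits no rational parameterization in general. Specifically, we exhibit a single UDAG with nine nodes whose discrete models reproduce, locally and up to free parameters, every real algebraic set defined over the rationals. This happens at strictly positive and faithful distributions. We also show that the parameters cannot be counted. Computing the dimension of a Gaussian UDAG model is hard for the existential theory of the reals and, for vector-valued nodes, no algorithm approximates the leading coefficient of the dimension within any constant factor. The universality and uncomputability results also hold for reciprocal graphs and directed cyclic graphs.
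\end{abstract}

\maketitle

\section{INTRODUCTION}

To fit and compare graphical models, one needs to parameterize them and to count their parameters. Both tasks are well understood for directed acyclic graphs (DAGs), undirected graphs (UGs) and Lauritzen-Wermuth-Frydenberg chain graphs (LWF CGs). The strictly positive discrete distributions that are Markovian with respect to such a graph form a manifold, which is the image of freely chosen potentials under a rational map. The Gaussian model has one parameter per node and one per edge \citep{Lauritzen1996,Pena2011}.

\citet{Pena2018} argued that the proper unification of DAGs and UGs should allow semi-directed cycles, and he called the resulting graphs UDAGs. He proved that their Markov properties are equivalent to a factorization property. He left open how to parameterize this factorization, and how much more expressive than LWF CGs the new graphs are. The difficulty is that the margin of every ancestral set must factorize, so the potentials cannot be chosen freely.

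In this work, we show that the constraints on the potentials are as complicated as polynomial constraints can be. Our main result (Theorem \ref{the:main}) concerns the nine-node UDAG in Figure \ref{fig:nine}. By choosing only the numbers of states of its nodes, we can make an open set of faithful distributions in its model look like a neighborhood of any point of any real algebraic set defined over $\mathbb{Q}$. Consequently, there are state spaces for which not even countably many rational maps cover the model, and others for which an open part of the model contains no distribution with rational probabilities. Our second result concerns the number of parameters. If every node is a Gaussian vector of length $N$, then the model of a LWF CG with nodes $V$ and edges $E$ has dimension $(|E|+|V|/2)N^2+O(N)$. For UDAGs, the coefficient of $N^2$ cannot be approximated by any algorithm (Theorem \ref{the:uncomputable}). For $N=1$, finding the dimension is as hard as deciding whether a polynomial system has a real solution (Theorem \ref{the:hard}). The graphs that we use are also reciprocal graphs \citep{Koster1996}, and Theorems \ref{the:main} and \ref{the:uncomputable} carry over to directed cyclic graphs under d-separation \citep{Spirtes1995}. No latent variables are involved.

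It is known that independence models can be singular. For instance, \citet{Drton2009} shows this for discrete chain graphs under interpretations other than LWF. The work closest to ours is that of \citet{Boege2021}, who encodes polynomial systems into Gaussian independence and dependence constraints. He expresses orthogonality by a marginal and a conditional independence, and the same mechanism underlies our Lemma \ref{lem:gauss}. His constraints are tailored to each polynomial system, are not required to come from a graph, and involve a growing number of variables. In our main theorem, the variables are discrete and the constraints are the separations in one fixed graph. Like Boege, we start from configurations of points and lines, in our case through the theorem of \citet{Mnev1988}. Transferring that theorem to other spaces is the method of \citet{Vakil2006}, which \citet{Erman2012} applies to zero-dimensional schemes with a given Hilbert function. Our transfer rests on a rigidity property of linearly dependent rank one matrices (Lemma \ref{lem:rigid}). For the uncomputability result, we relate the dimension of a model to the projective packing number of a graph \citep{Roberson2016}. The link between this number and nonlocal games is due to \citet{Mancinska2016}, and the undecidability comes from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of \citet{Ji2020}. See \citet{Mancinska2025} for a related result on independent set games.

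Section \ref{sec:preliminaries} fixes the notation and recalls Mn\"ev's theorem. Section \ref{sec:family} describes the UDAGs used in all our proofs. Section \ref{sec:discrete} proves universality, and Section \ref{sec:dimension} proves the results on dimension. Section \ref{sec:discussion} discusses their scope.

\section{PRELIMINARIES}\label{sec:preliminaries}

We follow the terminology of \citet{Pena2018} and identify nodes with singletons. An UDAG $G$ over a finite set $V$ has directed and undirected edges and no directed cycle. The set $an(X)$ consists of $X$ and the nodes from which $X$ can be reached by following undirected edges and forward directed edges. A set $W$ is ancestral if $W=an(W)$. The moral graph $G^m$ is the UG that joins $A$ and $B$ if they are adjacent in $G$ or if $G$ contains $A \ra C - \cdots - D \la B$, possibly with $C=D$. For disjoint sets, $Z$ separates $X$ and $Y$ in $G$ if it does so in the UG $(G_{an(X\cup Y\cup Z)})^m$. This holds if and only if $Z$ separates each node of $X$ from each node of $Y$, by the route criterion of \citet[Theorem 1]{Pena2018}.

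A distribution $p$ is Markovian with respect to $G$ if every separation is a conditional independence in $p$. Equivalently, $p(W)$ is Markovian with respect to $(G_W)^m$ for every ancestral set $W$. For strictly positive $p$, this says that every such $p(W)$ factorizes over the cliques of $(G_W)^m$. A Markovian distribution is faithful if it has no other conditional independences.

Given finite state spaces $\{0,1,\ldots\}$ with at least two elements each, the discrete model $\M(G)$ is the set of strictly positive Markovian probability tables. The faithful distributions form an open subset of it. The Gaussian model $\M_N(G)$ is the set of positive definite covariance matrices of Markovian Gaussian distributions in which every node is a vector of length $N$. The topology is always the Euclidean one, and dimension is that of semialgebraic sets \citep{Bochnak1998}.

An algebraic set is the set of real zeros of finitely many polynomials with rational coefficients. A map is regular if its coordinates are quotients of such polynomials, with denominators that do not vanish on its domain. Two pointed subsets $(S,s)$ and $(T,t)$ of Euclidean spaces are locally isomorphic if some bijection between open neighborhoods of $s$ in $S$ and of $t$ in $T$ sends $s$ to $t$ and is regular in both directions. They are stably equivalent, denoted as $(S,s)\sim(T,t)$, if $(S\times\R^i,(s,w))$ and $(T\times\R^j,(t,w'))$ are locally isomorphic for some $i,j,w,w'$. This is an equivalence relation. Linear subspaces of a fixed dimension are given coordinates by the usual charts of the Grassmannian.

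\begin{lemma}\label{lem:free}
For $y\in S$ near $s$, let $Y(y)$ be a subspace of constant dimension that is spanned by regular functions of $y$. The stable equivalence class of $(S,s)$ does not change if we adjoin to $y$ any of the following, with any admissible value at $s$: (i) an arbitrary vector in $Y(y)$, (ii) an arbitrary subspace of fixed dimension containing $Y(y)$, or (iii) an arbitrary solution of a linear system that has coefficients regular in $y$, and that is solvable and of constant rank near $s$.
\end{lemma}

\begin{proof}
Select generators that form a basis of $Y(s)$, and complete them with unit vectors to a matrix $g(y)$ that is invertible near $s$. Applying $g(y)^{-1}$ reduces (i) and (ii) to the case of a constant coordinate subspace, where the new object ranges over a vector space or a Grassmannian. For (iii), Cramer's rule expresses some unknowns as regular functions of $y$ and the other unknowns, which are free.
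\end{proof}

Let $v=(v_i)_{i\in I}$ be a finite family of pairwise linearly independent vectors that spans $\R^3$. A line of $v$ is a maximal set $\ell\subseteq I$ whose vectors span a space of dimension two. Let $\cC(v)$ be the set of families $w\in(\R^3)^I$ such that $\{w_i : i\in\ell\}$ has rank at most two for every line $\ell$ of $v$. We use Mn\"ev's theorem in the following form.

\begin{theorem}[{\citealp[Theorem I.14]{Lafforgue2003}}]\label{the:mnev}
For every algebraic set $S$ and $s\in S$, there is a family $v$ such that $(\cC(v),v)\sim(S,s)$.
\end{theorem}

The cited statement gives a rank three matroid whose realizations, modulo projective transformations, form an open subscheme of $S\times\mathbb{A}^j$ that projects onto $S$. See \citet{LeeVakil2012} for a detailed construction. The fiber over $s$ is a nonempty Zariski open subset of an affine space, so it has a real point $v$. Near $v$, the set $\cC(v)$ consists of the realizations of the matroid. The choices of a projective frame and of the scales of the vectors only add free coordinates.

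\section{A FAMILY OF UDAGS}\label{sec:family}

Let $H$ be an UG over a set $U$ of inputs. Let $m\geq3$, and give each input $A$ a nonempty set of colors $\kappa(A)\subseteq\{1,\ldots,m\}$. Let the core $K$ be a disjoint union of nonempty sets $K_1,\ldots,K_m$, and let $R_1,\ldots,R_m$ be further nodes, called relays. Define $G$ to have the edges of $H$ and, for each $i$, the following edges:
\begin{itemize}
\item An undirected edge between any two nodes of $K_i\cup R_i$.
\item The edge $A\ra C$ whenever $A\in U$, $i\in\kappa(A)$ and $C\in K_i$.
\item The edge $C\ra R_i$ whenever $C\in K\setminus K_i$.
\end{itemize}
Directed edges go from the inputs to the core and from the core to the relays, so $G$ is an UDAG. The conflict graph $F$ is the UG over $U$ that joins two inputs if they are non-adjacent in $H$ and share no color. Its complement is denoted as $\overline F$.

\begin{figure}
\centering
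\begin{tikzpicture}[inner sep=1mm]
\foreach \i in {1,2,3}{
\node at (2.2*\i,0) (U\i) {$U_\i$};
\node at (2.2*\i,-1.2) (K\i) {$K_\i$};
\node at (2.2*\i,-3) (R\i) {$R_\i$};
\path[->] (U\i) edge (K\i);
\path[-] (K\i) edge (R\i);}
\path[->] (K1) edge (R2) (K1) edge (R3) (K2) edge (R1)
          (K2) edge (R3) (K3) edge (R1) (K3) edge (R2);
\end{tikzpicture}
\caption{The universal UDAG $G_9$.}\label{fig:nine}
\end{figure}

\begin{lemma}\label{lem:family}
Two nodes $A$ and $B$ are separated by $Z$ in $G$ if and only if either $A\cup B\cup Z\subseteq U$ and $Z$ separates them in $H$, or $K\subseteq Z$ and no path in $\overline F$ that avoids $Z$ joins them. A strictly positive discrete or nonsingular Gaussian distribution $p$ is Markovian with respect to $G$ if and only if
\begin{itemize}
\item[(i)] $p(U)$ is Markovian with respect to $H$,
\item[(ii)] $p(U|K=x)$ is Markovian with respect to $\overline F$ for all $x$, and
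\item[(iii)] $p(V)=p(U,K)\prod_i p(R_i|K)$.
\end{itemize}
\end{lemma}

\begin{proof}
Every node of $G$ is an ancestor of every core node and every relay. Thus, the ancestral sets are $V$ and the unions of connected components of $H$. The latter sets give the first kind of separations and condition (i).

The moral edges of $G$ join the parents of each set $K_i\cup R_i$, which are $K\setminus K_i$ and the inputs with color $i$. Hence, every input is adjacent to all of $K$ in $G^m$. Nodes in $K_i$ and $K_j$ are parents of a third relay, so $K$ is complete in $G^m$. Every relay is adjacent to $K$ and to nothing else. Therefore, each core node is adjacent to all the other nodes in $G^m$, and removing $K$ leaves $\overline F$ and $m$ isolated relays. This gives the second kind of separations and conditions (ii) and (iii).
\end{proof}

No directed edge of $G$ joins two nodes that are connected by an undirected path, so $G$ is also a reciprocal graph. Moreover, assume that $H$ has no edges and that the sets $K_i$ are singletons. Delete the relays and add $K_i\ra K_j$ for all $i\neq j$. The result is a directed cyclic graph, for which d-separation is given by the same moralization criterion \citep{Spirtes1995}. Lemma \ref{lem:family} holds for this graph with (iii) omitted. Consequently, the proofs of Theorem \ref{the:main}(a) and Theorem \ref{the:uncomputable} below apply to directed cyclic graphs by ignoring the relays. In the first case, the graph has six nodes.

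\section{UNIVERSALITY}\label{sec:discrete}

Throughout this section, $m=3$, $H$ is a disjoint union of three complete graphs over sets $U_1$, $U_2$ and $U_3$, and the inputs in $U_i$ have the single color $i$. Then, $\overline F=H$. Conditions (i) and (ii) in Lemma \ref{lem:family} say that $U_1$, $U_2$ and $U_3$ are mutually independent, both marginally and given $K$. When all the sets $U_i$ and $K_i$ are singletons, we obtain the UDAG $G_9$ in Figure \ref{fig:nine}.

\begin{theorem}\label{the:main}
Let $S$ be an algebraic set and $s\in S$.
\begin{itemize}
\item[(a)] There are finite state spaces for the nodes of $G_9$ and a faithful distribution $p\in\M(G_9)$ such that $(\M(G_9),p)\sim(S,s)$.
\item[(b)] There is an UDAG $G$ with binary nodes and a faithful distribution $p\in\M(G)$ such that $(\M(G),p)\sim(S,s)$.
\end{itemize}
\end{theorem}

Every discrete model is an open subset of an algebraic set. Thus, $G_9$ alone exhibits every local behavior that any discrete conditional independence model can have at a strictly positive distribution. Before proving the theorem, we draw its consequences for parameterization.

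\begin{corollary}\label{cor:param}
For each of the following properties, there are state spaces for $G_9$ and a nonempty open set $O\subseteq\M(G_9)$ of faithful distributions with that property.
\begin{itemize}
\item[(i)] $O$ is not covered by the images of countably many rational maps, with real coefficients, from open subsets of Euclidean spaces into $\M(G_9)$.
\item[(ii)] No distribution in $O$ has all its probabilities rational, or even expressible by radicals.
\item[(iii)] The local dimensions of $\M(G_9)$ at two points of $O$ differ by a prescribed positive integer $e$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{the:main} gives an open set $O$ of faithful distributions, an open ball $B$, and a regular open map $\pi:O\times B\ra S$.

For (i), let $S$ be the curve $y^2=x^3-x$. It has genus one, so every rational map from an interval into $S$ is constant by L\"uroth's theorem. The same then holds for maps from a ball. In particular, $\pi$ does not depend on its second argument, and it defines a continuous open map $O\ra S$. As $S$ has no isolated points, the fibers of this map are closed and nowhere dense in $O$. If $f$ is a rational map as in (i), then $f^{-1}(O)$ is a countable union of balls, and $\pi\circ f$ is constant on each of them. So, the image of $f$ meets only countably many fibers. Since $O$ is locally compact, (i) follows from Baire's theorem.

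For (ii), let $S$ consist of the real root of $x^5-x-1$, which is not expressible by radicals. Evaluating $\pi$ at any $p\in O$ and a rational point of $B$ shows that this root is in the field generated by the entries of $p$. For (iii), let $S$ be the union of two subspaces of dimensions $1$ and $e+1$ that meet only at $s=0$.
\end{proof}

We now prove Theorem \ref{the:main}. Take $v$ from Theorem \ref{the:mnev}. Let $k$, $n$, $l$ and $r$ be the numbers of joint states of $U_1$, $U_2$, $U_3$ and $K$, respectively. We only assume that $k$ is at least two plus the number of lines of $v$, that $n\geq2k+4$, that $r$ is large enough given $v$, $k$ and $n$, and that $l\geq r$. These conditions can be met with singletons as well as with sets of binary nodes, so we prove (a) and (b) together. We pass from points to subspaces, then to rank one matrices, and then to distributions.

\subsection{FROM POINTS TO SUBSPACES}

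Let $y^0_*\in\R^n$ be the uniform probability vector. In the hyperplane of vectors with sum zero, choose a direct sum $P\oplus E_1\oplus\cdots\oplus E_k$ with $\dim P=3$ and $\dim E_\sigma=2$. Identify $P$ with $\R^3$ in such a way that all the vectors $y^0_i=y^0_*+v_i$ with $i\in I$ are strictly positive. Let $P_1=P_2=P$. For each line $\ell$, take a new index $\sigma$ and let $P_\sigma$ be the span of $\{v_i:i\in\ell\}$. Let $P_\sigma=0$ for the remaining $\sigma\leq k$. Define
\[
L^0_\sigma=\R y^0_*\oplus P_\sigma\oplus E_\sigma .
\]
Note that
\begin{equation}\label{eq:codim}
\dim L^0_\sigma-\dim(L^0_\sigma\cap L^0_\tau)\geq2 \quad\text{for all } \sigma\neq\tau.
\end{equation}
Let $J=I\cup\{*\}$ and $\Sigma_j=\{\sigma: y^0_j\in L^0_\sigma\}$. Let $\cD$ be the set of families of subspaces $L_\sigma\subseteq\R^n$ and vectors $y_j\in\R^n$ such that $\dim L_\sigma=\dim L^0_\sigma$, and $y_j\in L_\sigma$ whenever $j\in J$ and $\sigma\in\Sigma_j$.

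\begin{lemma}\label{lem:subspaces}
$(\cD,(L^0,y^0))\sim(\cC(v),v)$.
\end{lemma}

\begin{proof}
Near the base point, the dimension of an intersection of the subspaces cannot increase, and the rank of a family of vectors cannot decrease. All the vectors $y_j$ lie in $L_1\cap L_2$, so they have rank exactly four. If $\sigma$ is the index of the line $\ell$, then the vectors $y_j$ with $j\in\ell\cup\{*\}$ lie in $L_1\cap L_\sigma$, so they have rank exactly three. Let $\cC'$ be the set of families $y$ with these ranks. Given $y\in\cC'$ near $y^0$, each $L_\sigma$ is only required to contain a subspace of constant dimension. By Lemma \ref{lem:free}, $\cD$ is stably equivalent to $\cC'$ at the base points.

Fix $i_1,i_2,i_3$ such that $v_{i_1},v_{i_2},v_{i_3}$ are linearly independent. A point of $\cC'$ near $y^0$ is described by the free vectors $y_*,y_{i_1},y_{i_2},y_{i_3}$ and the coordinates of the other vectors in this basis. The coordinates along $y_*$ are free. The other three coordinates form a point of the subset of $\cC(v)$ where $w_{i_1},w_{i_2},w_{i_3}$ is the standard basis. In the same way, $\cC(v)$ is locally the product of this subset and three free vectors.
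\end{proof}

\subsection{FROM SUBSPACES TO RANK ONE MATRICES}

For each $\sigma$, choose a finite set $Y_\sigma\subseteq L^0_\sigma$ of strictly positive probability vectors such that
\begin{itemize}
\item[(Y1)] no element of $Y_\sigma$ is in $L^0_\tau$ for any $\tau\neq\sigma$,
\item[(Y2)] no nonzero quadratic form on $L^0_\sigma$ vanishes on $Y_\sigma$, and
\item[(Y3)] the mean of $Y_\sigma$ is $y^0_*$.
\end{itemize}
It suffices to take enough generic probability vectors of $L^0_\sigma$ near $y^0_*$, together with their reflections in $y^0_*$. By (Y2), $Y_\sigma$ spans $L^0_\sigma$. Let $e_1,\ldots,e_k$ be the standard basis of $\R^k$. We call $(e_\sigma,b)$ with $b\in Y_\sigma$ a block pair of index $\sigma$. For $j\in J$, let $a^0_j\in\R^k$ be the uniform probability vector on $\Sigma_j$, and let $b^0_j=y^0_j$.

Let $\X$ be the set of the $r$ states of $K$. Let $\mathbf 0\in\X$ be the state with all entries zero, and let $\mathbf 1_C$ differ from it by a one at $C\in K$. Identify $I$ with a subset of $\X$, and assign a block pair $(a^0_x,b^0_x)$ to every $x\in\X\setminus I$, in such a way that
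\begin{itemize}
\item[(X1)] for each $C\in K$, every block pair is assigned to some $x$ with $x_C\neq0$, and
\item[(X2)] $\mathbf 0$ has a block pair of index 1, and every $\mathbf 1_C$ has one of index 2.
\end{itemize}
This can be done greedily for large $r$, because the requirements involve $O(|K|)=O(\log r)$ states whereas at least $r/2$ states have $x_C\neq0$. Let $\X_\sigma$ be the set of states that have a block pair of index $\sigma$.

The matrices $a^0_x\otimes b^0_x$ with $x\in\X\cup\{*\}$ span the space $\bigoplus_\sigma e_\sigma\otimes L^0_\sigma$, and so do those of the block pairs alone. Let $\rho$ be the dimension of this space. Let $\cT$ be the set of families $(a_x,b_x)_{x\in\X\cup\{*\}}$ in $\R^k\times\R^n$ such that the matrices $a_x\otimes b_x$ span a space of dimension at most $\rho$. The next lemma is the heart of the proof. It shows that this one rank condition enforces each of the incidences that define $\cD$.

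\begin{lemma}\label{lem:rigid}
$(\cT,(a^0,b^0))\sim(\cD,(L^0,y^0))$.
\end{lemma}

\begin{proof}
Choose $\X'_\sigma\subseteq\X_\sigma$ such that $(b^0_z)_{z\in\X'_\sigma}$ is a basis of $L^0_\sigma$, and fix $x_\sigma\in\X'_\sigma$. Let $\X'=\bigcup_\sigma\X'_\sigma$. At points of $\cT$ near the base point, the $\rho$ matrices $a_z\otimes b_z$ with $z\in\X'$ are linearly independent, so they span all the others. Let $L_\sigma$ be the span of $\{b_z:z\in\X'_\sigma\}$.

First, we show that $a_x$ is proportional to $a_{x_\sigma}$ for all $x\in\X_\sigma$, near the base point. Change the basis of $\R^k$ so that $a_{x_\sigma}=e_\sigma$ for all $\sigma$, and rescale so that $a_x(\sigma)=1$ for all $x\in\X_\sigma$. These operations preserve $\cT$, and they tend to the identity at the base point. Let
\[
\delta=\max\{|a_x(\tau)| : x\in\X_\sigma,\ \sigma\neq\tau\}.
\]
Assume to the contrary that $\delta>0$ along a sequence in $\cT$ that converges to the base point. Passing to a subsequence, each ratio $a_x(\tau)/\delta$ with $x\in\X_\sigma$ and $\sigma\neq\tau$ has a limit $\eta_x(\tau)$. These limits are not all zero, but $\eta_{x_\sigma}(\tau)=0$.

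Fix $\sigma\neq\tau$. For $x\in\X_\sigma$, write
\begin{equation}\label{eq:expand}
a_x\otimes b_x=\sum_{z\in\X'}\theta_{xz}\,a_z\otimes b_z .
\end{equation}
The coefficients converge to their values $\theta^0_{xz}$ at the base point. These vanish unless $z\in\X'_\sigma$, and they satisfy $b^0_x=\sum_z\theta^0_{xz}b^0_z$. Let $\varphi$ be a linear form on $\R^n$ that vanishes on $L^0_\tau$. Along the sequence, choose forms $\varphi'$ that vanish on $L_\tau$ and converge to $\varphi$. Apply $\varphi'$ to row $\tau$ of \eqref{eq:expand}. This removes the terms with $z\in\X'_\tau$. Dividing by $\delta$ and taking limits gives
\begin{equation}\label{eq:limit}
\eta_x(\tau)\varphi(b^0_x)=\sum_{z\in\X'_\sigma}\theta^0_{xz}\,\eta_z(\tau)\varphi(b^0_z)=\psi(b^0_x)\quad\text{for all }x\in\X_\sigma,
\end{equation}
where $\psi$ is the linear form on $L^0_\sigma$ defined by $\psi(b^0_z)=\eta_z(\tau)\varphi(b^0_z)$ for $z\in\X'_\sigma$.

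Now, fix $x\in\X_\sigma$. By (Y1), some form $\varphi_1$ vanishes on $L^0_\tau$ but neither at $b^0_x$ nor at $b^0_{x_\sigma}$. By \eqref{eq:codim}, some form $\varphi_2$ vanishes on $L^0_\tau$ and is linearly independent of $\varphi_1$ on $L^0_\sigma$. Let $\psi_1$ and $\psi_2$ be the corresponding forms in \eqref{eq:limit}. The quadratic form $\varphi_1\psi_2-\varphi_2\psi_1$ vanishes on $Y_\sigma$, and thus on $L^0_\sigma$ by (Y2). By unique factorization, $\psi_1$ is a constant multiple of $\varphi_1$ on $L^0_\sigma$. Then, \eqref{eq:limit} gives $\eta_x(\tau)=\eta_{x_\sigma}(\tau)=0$. As $\sigma$, $\tau$ and $x$ were arbitrary, this is a contradiction.

So, $\delta=0$ near the base point and, in the new basis, the matrices span $\bigoplus_\sigma e_\sigma\otimes L_\sigma$. A matrix $a\otimes b$ is in this space if and only if, for every $\sigma$, $a(\sigma)=0$ or $b\in L_\sigma$. For $x\in\X_\sigma$, this gives $b_x\in L_\sigma$. Consider $j\in J$. If $\sigma\in\Sigma_j$, then $a_j(\sigma)\neq0$ by continuity and thus $b_j\in L_\sigma$. If $\sigma\notin\Sigma_j$, then $b_j\notin L_\sigma$ by continuity and thus $a_j(\sigma)=0$.

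In the original basis, a point of $\cT$ near the base point therefore consists of
\begin{itemize}
\item a point $((L_\sigma)_\sigma,(b_j)_{j\in J})$ of $\cD$, and free vectors $a_{x_1},\ldots,a_{x_k}$,
\item vectors $b_x\in L_\sigma$ for $x\in\X_\sigma$, and $a_x\in\R a_{x_\sigma}$ for $x\in\X_\sigma\setminus\{x_\sigma\}$, and
\item vectors $a_j$ in the span of $\{a_{x_\sigma}:\sigma\in\Sigma_j\}$ for $j\in J$.
\end{itemize}
Conversely, any such data give a point of $\cT$, because all the matrices lie in $\sum_\sigma a_{x_\sigma}\otimes L_\sigma$. The correspondence is regular in both directions, so Lemma \ref{lem:free} completes the proof.
\end{proof}

\subsection{FROM RANK ONE MATRICES TO DISTRIBUTIONS}

Given $p\in\M(G)$, let $q_x=p(K=x)$. Let $a_x$, $b_x$ and $c_x$ be the distributions of $U_1$, $U_2$ and $U_3$ given $K=x$, and let $a_*$, $b_*$ and $c_*$ be their marginal distributions. Let $\lambda_x=q_x(c_x-c_*)$, which is a vector in $\R^l$ with sum zero. Conditions (ii) and (iii) in Lemma \ref{lem:family} say that
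\begin{equation}\label{eq:p}
p(V)=a_x(U_1)\,b_x(U_2)\,\big(q_xc_*(U_3)+\lambda_x(U_3)\big)\prod_i p(R_i|x),
\end{equation}
where $x$ is the state of $K$. Condition (i) says that $\sum_xq_x\,a_x\otimes b_x\otimes c_x=a_*\otimes b_*\otimes c_*$ or, equivalently, that
\begin{equation}\label{eq:linear}
\sum_{x\in\X}q_x\,a_x\otimes b_x=a_*\otimes b_*,\qquad
\sum_{x\in\X}\lambda_x(\gamma)\,a_x\otimes b_x=0
\end{equation}
for every state $\gamma$ of $U_3$. Thus, $\M(G)$ is in bijection, regular in both directions, with the set of tuples $(a,b,q,\lambda,c_*,(p(R_i|x))_{i,x})$ that satisfy \eqref{eq:linear}, the normalizations, and the open positivity conditions. The role of $U_3$ is to record linear relations among the matrices $a_x\otimes b_x$, and so to prevent their rank from increasing.

\begin{lemma}\label{lem:model}
Let $p\in\M(G)$ have $a_x=\Phi a^0_x$ and $b_x=\Psi b^0_x$ for all $x\in\X\cup\{*\}$, where $\Phi$ and $\Psi$ are invertible matrices. If the matrix $(\lambda_x(\gamma))$ has rank $r-\rho$, then $(\M(G),p)\sim(\cT,(a^0,b^0))$.
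\end{lemma}

\begin{proof}
Near $p$, the matrix $(\lambda_x(\gamma))$ has rank at least $r-\rho$. By \eqref{eq:linear}, the matrices $a_x\otimes b_x$ with $x\in\X$ then span a space of dimension at most $\rho$ that contains $a_*\otimes b_*$. So, $(a,b)$ is in the subset $\cT_1$ of $\cT$ where all the vectors have sum one. Conversely, at points of $\cT_1$ near $(\Phi a^0,\Psi b^0)$, the matrices indexed by $\X$ span a space of dimension exactly $\rho$, which must contain $a_*\otimes b_*$. So, \eqref{eq:linear} is a solvable linear system of constant rank in $q$ and the entries $\lambda_x(\gamma)$ with $\gamma\neq0$. It implies $\sum_xq_x=1$, and the entries $\lambda_x(0)$ are determined by the others. The distributions $c_*$ and $p(R_i|x)$ are free. By Lemma \ref{lem:free}, $(\M(G),p)\sim(\cT_1,(\Phi a^0,\Psi b^0))$.

Locally, $\cT$ is the product of $\cT_1$ and the scales of the vectors. Finally, the map $(a,b,\Phi,\Psi)\mapsto(\Phi a,\Psi b,\Phi,\Psi)$ shows that $(\cT,(a^0,b^0))\sim(\cT,(\Phi a^0,\Psi b^0))$.
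\end{proof}

\subsection{FAITHFULNESS}

\begin{lemma}\label{lem:faithful}
Some faithful distribution satisfies the assumptions of Lemma \ref{lem:model}.
\end{lemma}

\begin{proof}
Let $\Pi$ be the affine space of tuples $(\Phi,\Psi,q,\lambda,c_*,(p(R_i|x))_{i,x})$ such that $c_*$, each $p(R_i|x)$ and each column of $\Phi$ and $\Psi$ have sum one, each $\lambda_x$ has sum zero, and \eqref{eq:linear} holds for $(a^0,b^0)$. We impose no sign constraints. With $a_x=\Phi a^0_x$ and $b_x=\Psi b^0_x$, equations \eqref{eq:linear} still hold, and \eqref{eq:p} defines a signed table $p$ of total mass one that is polynomial on $\Pi$.

By (Y3), $a^0_*\otimes b^0_*$ is a combination with positive coefficients of the matrices $a^0_x\otimes b^0_x$ with $x\in\X\setminus I$. These span the matrices indexed by $I$, so a small perturbation gives a strictly positive solution $q$. Taking $\lambda$ small and the other parameters positive, we see that $p\in\M(G)$ on a nonempty open subset of $\Pi$. At a generic point of $\Pi$, the matrices $\Phi$ and $\Psi$ are invertible and, since $l-1\geq r-\rho$, the matrix $(\lambda_x(\gamma))$ has rank $r-\rho$. Hence, it suffices to prove that
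\[
\Delta=p(A=0,B=0,Z=0)\,p(Z=0)-p(A=0,Z=0)\,p(B=0,Z=0)
\]
is not the zero polynomial on $\Pi$ whenever $Z$ does not separate the nodes $A$ and $B$.

We do so by choosing special points of $\Pi$. By (X1), for any one $C\in K$, we may prescribe $q_x$ and the sum-zero vectors $\lambda_x$ arbitrarily on the slice $\{x:x_C=0\}$. Unless otherwise stated, we make all the inputs and relays other than $A$ and $B$ identically zero. This is done by restricting the supports of $c_*$, $\lambda_x$, $p(R_i|x)$ and the columns of $\Phi$ and $\Psi$.

If $A$ and $B$ are in the same set $U_i$, then let them equal one fair coin that is independent of $K$, and let $q$ be positive. This gives $\Delta=p(Z=0)^2/4\neq0$. Otherwise, $A$ and $B$ are independent given the state of $K$ and, by Lemma \ref{lem:family}, $K\not\subseteq Z$ and $A\cup B\cup Z\not\subseteq U$. When $q_x\neq0$, write $f_A(x)=p(A=0,K=x)/q_x$. There are two cases.

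\begin{itemize}
\item[(1.)] Assume that $Z\not\subseteq U$. If $Z$ meets $K$, then take $C\in Z\cap K$. If not, then take $C\in K\setminus(A\cup B)$, and let some relay in $Z$ be zero exactly when $x_C=0$. Let $x'$ be the state that is one on $(A\cup B)\cap K$ and zero elsewhere. If this set is empty, then let instead $x'=\mathbf 1_D$ with $D\in K\setminus(Z\cup C)$. On the slice, let $q_{\mathbf 0}=q_{x'}=1$, and let $q_x$ and $\lambda_x$ vanish at the other states. Then,
\[
\Delta=(f_A(\mathbf 0)-f_A(x'))(f_B(\mathbf 0)-f_B(x')).
\]

\item[(2.)] Assume that $Z\subseteq U$ and, without loss of generality, $B\notin U$. If $B\in K$, then take $C=B$. If not, then take $C\in K\setminus A$, and let $B$ be zero exactly when $x_C=0$. Let $x'=\mathbf 1_D$ with $D\in K\setminus C$, where $D=A$ if $A\in K$. On the slice, let $q_{\mathbf 0}=1$ and $q_{x'}=-1$, and let $q_x$ and $\lambda_x$ vanish at the other states. Then, $p(Z=0)=1$ and $p(B=0)=0$, so $\Delta=f_A(\mathbf 0)-f_A(x')$.
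\end{itemize}

It remains to make $f_A(\mathbf 0)\neq f_A(x')$. For a core node, this holds by the choice of $x'$. For a relay, choose $p(A|x)$ accordingly. For a node in $U_3$, choose $\lambda_{x'}$ accordingly. If $A$ is in $U_1$ or $U_2$, then $x'$ has a single nonzero entry. So, $a^0_{\mathbf 0}\neq a^0_{x'}$ and $b^0_{\mathbf 0}\neq b^0_{x'}$ by (X2) and (Y1), and a suitable $\Phi$ or $\Psi$ distinguishes the two states. In case (1.), the same argument applies to $B$ and uses different parameters.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Take $p$ from Lemma \ref{lem:faithful}. By Lemmas \ref{lem:model}, \ref{lem:rigid} and \ref{lem:subspaces} and Theorem \ref{the:mnev},
\[
(\M(G),p)\sim(\cT,(a^0,b^0))\sim(\cD,(L^0,y^0))\sim(\cC(v),v)\sim(S,s).\qedhere
\]
\end{proof}

\section{NUMBER OF PARAMETERS}\label{sec:dimension}

We now turn to Gaussian models. Given an UG $F$, let $\cO(F,d,N)$ be the set of families of real $d\times N$ matrices $W_A$, one per node, such that $W_A^TW_B=0$ whenever $A-B$ is in $F$. For $N=1$, these are the orthogonal representations of $\overline F$ studied by \citet{Lovasz1989}.

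\begin{lemma}\label{lem:gauss}
Let $G$ be as in Section \ref{sec:family}, let $H$ have $e_H$ edges, and let $d=N|K|$. Then,
\[
\dim\M_N(G)=\dim\cO(F,d,N)+(|U|+m)\tbinom{N+1}{2}+e_HN^2+\tbinom{d+1}{2}+mNd.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the precision matrix of $p(U)$. Let $p(K|U)$ have precision matrix $\Theta$ and regression matrix $M$, with a $d\times N$ block $M_A$ for each input $A$. Then, $p(U|K)$ has precision matrix $\Lambda+M^T\Theta M$. Condition (i) in Lemma \ref{lem:family} says that the blocks of $\Lambda$ vanish for the pairs that are non-adjacent in $H$. Given this, condition (ii) says that $M_A^T\Theta M_B=0$ whenever $A-B$ is in $F$. Equivalently, $(\Theta^{1/2}M_A)_A\in\cO(F,d,N)$. By condition (iii), each relay adds a free $N\times d$ regression matrix and a free residual covariance matrix. This change of coordinates is a semialgebraic bijection, so it preserves dimension.
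\end{proof}

A packing of $F$ in $\R^d$ assigns a subspace $L_A\subseteq\R^d$ to each node, so that adjacent nodes receive orthogonal subspaces. Let $\alpha_d(F)$ be the maximum of $\sum_A\dim L_A$ over such packings. Direct sums show that $\alpha_d(F)$ is superadditive in $d$. Hence,
\[
\alpha(F)=\sup_d\alpha_d(F)/d=\lim_{d\ra\infty}\alpha_d(F)/d .
\]
This is the projective packing number. Complex packings give the same supremum, since a packing in $\mathbb{C}^d$ is a packing in $\R^{2d}$ with all the dimensions doubled. Let $F[t]$ be the result of replacing each node of $F$ with $t$ mutually non-adjacent copies, where copies of adjacent nodes are adjacent.

\begin{lemma}\label{lem:packing}
If $F$ has $h$ nodes, then
\[
tN\alpha_d(F)\leq\dim\cO(F[t],d,N)\leq tN\alpha_d(F)+hd^2 .
\]
\end{lemma}

\begin{proof}
Placing the matrices of the copies side by side identifies the set with $\cO(F,d,tN)$. Given a packing, the families with all the columns of $W_A$ in $L_A$ form a linear subspace of this set, of dimension $tN\sum_A\dim L_A$. This proves the lower bound. Now, map each family to the orthogonal projections onto its $h$ column spaces. This map is semialgebraic, its image lies in $\R^{hd^2}$, and each fiber lies in one of the linear subspaces just described. This proves the upper bound.
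\end{proof}

\subsection{VECTOR-VALUED NODES}

Define the leading coefficient of an UDAG $G$ as
\[
\beta(G)=\limsup_{N\ra\infty}\ \dim\M_N(G)/N^2 .
\]
Recall that $\beta(G)=|E|+|V|/2$ if $G$ is a LWF CG.

\begin{theorem}\label{the:uncomputable}
For no constant $c\geq1$ is there an algorithm that, given an UDAG $G$, returns a rational number between $\beta(G)/c$ and $c\,\beta(G)$.
\end{theorem}

The proof uses nonlocal games. A game consists of a finite set $Q$ of questions, a finite set of answers, a distribution $\mu$ on $Q\times Q$, and a predicate $D(x,y,a,b)\in\{0,1\}$. A synchronous strategy gives, for each question $x$, orthogonal projections $P^x_a$ on a common space $\mathbb{C}^d$ with $\sum_aP^x_a=\mathrm{Id}$. Its value is
\[
\sum_{x,y,a,b}\mu(x,y)D(x,y,a,b)\tr(P^x_aP^y_b)/d .
\]
\citet{Ji2020} prove that one can compute from any Turing machine a game with the following properties: If the machine halts then some synchronous strategy has value one, and otherwise all of them have value at most $1/2$. See \citet[Theorem 1.1]{Bowen2025} for this formulation.

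\begin{proof}[Proof of Theorem \ref{the:uncomputable}]
First, we show that an algorithm as in the theorem approximates $\alpha$. Let $F$ have $h\geq1$ nodes. Give each node a private color, and give each pair of non-adjacent nodes a color that only they share. Add unused colors until the number $m$ of colors is at least $\max(h,3)$. Let $t=(h+2)m$. Build $G$ with $t$ inputs for each node of $F$, each with the colors of that node. Let $H$ have no edges, and let the sets $K_i$ be singletons. The conflict graph is $F[t]$, and $d=mN$. Lemmas \ref{lem:gauss} and \ref{lem:packing} give
\[
tm\,\alpha(F)\leq\beta(G)\leq tm\,\alpha(F)+hm^2+\frac{ht+m}{2}+\frac{3m^2}{2}.
\]
The last three terms add up to at most $3tm/2$, and $\alpha(F)\geq1$. Therefore,
\begin{equation}\label{eq:sandwich}
\alpha(F)\leq\beta(G)/(tm)\leq3\alpha(F).
\end{equation}

Next, take the game of a Turing machine. Following \citet{Mancinska2016}, we associate a graph $F$ to it. Call $(x,y,a,b)$ losing if $\mu(x,y)>0$ and $D(x,y,a,b)=0$. The nodes of $F$ are the pairs $(x,a)$ such that $(x,x,a,a)$ is not losing. Join two different nodes $(x,a)$ and $(y,b)$ if $x=y$, or if $(x,y,a,b)$ or $(y,x,b,a)$ is losing. In a strategy of value one, every losing tuple has $\tr(P^x_aP^y_b)=0$ and thus $P^x_aP^y_b=0$. So, the ranges of the projections form a packing, and $\alpha(F)\geq|Q|$ if the machine halts. In particular, we may assume that $F$ has a node.

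Conversely, take a packing of total dimension $(|Q|-\epsilon)d$. Let $P^x_a$ be its projections, with $P^x_a=0$ if $(x,a)$ is not a node. Then, $E^x=\mathrm{Id}-\sum_aP^x_a$ is a projection, and the numbers $\epsilon_x=\tr(E^x)/d$ add up to $\epsilon$. Adding $E^x$ to one of the projections of each question $x$ gives a strategy. On questions $x\neq y$ with $\mu(x,y)>0$, it wins with probability at least
\[
\tr((\mathrm{Id}-E^x)(\mathrm{Id}-E^y))/d\geq1-\epsilon_x-\epsilon_y .
\]
On questions $x=y$ with $\mu(x,x)>0$, it wins with probability at least $1-\epsilon_x$. So, its value is at least $1-\epsilon$. Hence, $\alpha(F)\leq|Q|-1/2$ if the machine does not halt.

Finally, we amplify this gap. The lexicographic product $F\circ F'$ joins $(A,A')$ and $(B,B')$ if $A-B$ is in $F$, or if $A=B$ and $A'-B'$ is in $F'$. Tensor products of packings show that $\alpha(F\circ F')\geq\alpha(F)\alpha(F')$. Given a packing of $F\circ F'$, the spaces $L_A=\sum_{A'}L_{(A,A')}$ form a packing of $F$, and $\sum_{A'}\dim L_{(A,A')}\leq\alpha(F')\dim L_A$. So, equality holds. Choose $e$ such that $|Q|^e>3c^2(|Q|-1/2)^e$, and apply \eqref{eq:sandwich} to the $e$-th lexicographic power of $F$. The output of the algorithm divided by $tm$ is at least $|Q|^e/c$ if the machine halts, and at most $3c(|Q|-1/2)^e$ otherwise. This decides the halting problem, which is a contradiction.
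\end{proof}

The bounds in \eqref{eq:sandwich} hold for the lower limit too, so the theorem does not depend on our use of the upper limit in $\beta(G)$.

\subsection{SCALAR NODES}

For a fixed $N$, the dimension can be computed by quantifier elimination. However, it is hard already for $N=1$. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to deciding whether a polynomial system has a real solution. It contains NP.

\begin{theorem}\label{the:hard}
Given an UDAG $G$ and an integer $D$, deciding whether $\dim\M_1(G)\geq D$ is $\exists\R$-hard.
\end{theorem}

\begin{proof}
It is $\exists\R$-hard to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all the variables in $[1/2,2]$ \citep{Abrahamsen2018}. Homogenize these equations to degree two with a new variable $x_0$. For each old variable $x$, add a new variable $s_x$ and the equation $(2x-x_0)(2x_0-x)=s_x^2$. This enforces the range when $x_0=1$, and it forces $x=s_x=0$ when $x_0=0$. So, the original system is solvable if and only if the new one has a nonzero solution. Replace each variable with three copies, and equate any two copies $z$ and $z'$ through $(z-z')w=0$ for all the variables $w$. Each coefficient has absolute value at most five, so it can be spread over different products of copies. Add variables $z$ with $z^2=0$ until there are $n=2^j\geq4$ variables. We are left with the following problem: Given nonzero vectors $\xi_1,\ldots,\xi_l\in\R^n\otimes\R^n$ with entries in $\{0,\pm1\}$, decide whether some nonzero $u\otimes u$ is orthogonal to all of them.

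Let $d=n^2$. We express this problem as a constraint system in the style of \citet{Cleve2014}. The unknowns are symmetric involutions of $\R^d$, which we identify with their $+1$ eigenspaces. A constraint involves at most three unknowns. It requires that they commute and that their joint eigenvalues belong to a list of at most four sign patterns. With auxiliary unknowns, such constraints express equality, orthogonality and commutation, as well as products, sums and intersections of commuting unknowns. They also express the following.

\begin{itemize}
\item[(1.)] A frame, i.e. unknowns $X_1,Z_1,\ldots,X_{2j},Z_{2j}$ such that $X_i$ anticommutes with $Z_i$ and all the other pairs commute. To force $X$ and $Z$ to anticommute, place them as the first two diagonal entries of a magic square \citep{Mermin1990}. This is a $3\times3$ array with commuting rows and columns, whose row products are $\mathrm{Id}$ and whose column products are $\mathrm{Id}$, $\mathrm{Id}$ and $-\mathrm{Id}$. Computing the last entry from its row and from its column gives $XZ=-ZX$. Conversely, in a frame the square can be completed by placing another pair $X',Z'$ at the positions $(1,2)$ and $(2,1)$.

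The products of the $X_i$ permute the $d$ joint eigenspaces of the $Z_i$ transitively, so these have dimension one. Let $e_0$ be a unit vector fixed by all the $Z_i$, and let $e_w=X^we_0$ for $w\in\{0,1\}^{2j}$, where $X^w=\prod_iX_i^{w_i}$. In this orthonormal basis, $X_i$ flips $w_i$ and $Z_i$ multiplies by $(-1)^{w_i}$. Every orthonormal basis arises from some frame in this way.

\item[(2.)] An arbitrary subspace of dimension one, namely the intersection of the $Z_i$ in a new frame.

\item[(3.)] The spans of $e_w$, $e_w\pm e_{w'}$ and $\xi_i$, in the basis of one reference frame. The span of $e_w$ is a joint eigenspace of the $Z_i$. The span of $e_w\pm e_{w'}$ is the intersection of the span of $\{e_w,e_{w'}\}$ with an eigenspace of $X^{w+w'}$, and these two commute. The span of $\xi_i$ is the only subspace of dimension one that is orthogonal to $e_w$ for $w$ outside the support of $\xi_i$, and to $\xi_i(w')e_w-\xi_i(w)e_{w'}$ for $w\neq w'$ in the support.

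\item[(4.)] The span of an arbitrary nonzero $u\otimes u$, where the two factors correspond to the two halves of $w$. An unknown that commutes with the reference $X_i$ and $Z_i$ for all $i>j$ has the form $L\otimes\R^n$. One that does so for all $i\leq j$ has the form $\R^n\otimes L'$. Require their intersection $L\otimes L'$ to have dimension one and to be orthogonal to all the vectors $e_{(w,w')}-e_{(w',w)}$ with $w\neq w'$ in $\{0,1\}^j$.
\end{itemize}

Requiring the last subspace to be orthogonal to every $\xi_i$ gives a constraint system of polynomial size, which is solvable if and only if the original system is.

Build an UG $F$ with a complete set $\{(X,+),(X,-)\}$ for each unknown $X$, and a complete set on the listed patterns of each constraint. Join each pattern to the nodes $(X,\pm)$ that it contradicts. Let $g$ be the number of these complete sets. Then, $\alpha_d(F)\leq gd$, with equality if and only if some packing makes each of them an orthogonal decomposition of $\R^d$. In that case, the subspace of each pattern lies in the eigenspaces that agree with it, so the constraints hold. Conversely, the eigenspaces and joint eigenspaces of a solution form such a packing.

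The graph $F$ has a proper coloring with six colors, two for the unknowns and four for the patterns. Let $F$ have $h$ nodes, and let $t=hd^2+1$. Build $G$ with this coloring of $F[t]$, with $H$ the complement of $F[t]$, and with $m=6$ and $|K|=d$. The conflict graph is $F[t]$. By Lemma \ref{lem:packing}, $\alpha_d(F)=gd$ if and only if $\dim\cO(F[t],d,1)\geq tgd$. Lemma \ref{lem:gauss} turns this into a threshold $D$ for $\dim\M_1(G)$.
\end{proof}

\section{DISCUSSION}\label{sec:discussion}

We have shown that the move from LWF CGs to UDAGs changes the nature of the statistical models. The former are rationally parameterized manifolds, whose Gaussian dimension is read off the graph. Among the latter, one graph with nine nodes already exhibits every algebraic singularity, and the growth of the Gaussian dimension is uncomputable in general. This answers in the negative the question of parameterizing the UDAG factorization, as far as rational maps are concerned. Such maps include parameterizations by free potentials, conditional probability tables or linear structural equations. Assuming faithfulness does not help, as Corollary \ref{cor:param} shows. The results also affect model selection by penalized likelihood, since the local number of parameters may vary among the faithful distributions of one UDAG.

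Our theorems concern the set of all the distributions that factorize. They do not exclude useful parametric submodels, such as linear structural equation models for directed cyclic graphs. Nor do they exclude piecewise descriptions by algebraic functions, which every semialgebraic set has. It would be interesting to know which UDAGs have rationally parameterizable models for all state spaces, and whether Theorem \ref{the:uncomputable} has a counterpart for discrete models with growing state spaces.

\end{document}
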